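# Online Posterior Inference under a Social Prior in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social prior ties together the weights of related features, so one training example can change the posterior throughout a network. Online learners therefore either do global work for each example or settle for something other than the posterior. We show that this choice is unnecessary. On any weighted graph with $m$ links, our algorithm processes $T$ Gaussian observations and queries online, in total time $\tilde O(m\varepsilon^{-8}+T\varepsilon^{-2})$. For data drawn from the model, with high probability every reported variance is within a factor $1\pm\varepsilon$ of the exact posterior variance, and every reported mean is within $\varepsilon$ posterior standard deviations of the exact posterior mean. The activation sequence may be arbitrarily skewed, but must not depend on the labels or on the algorithm's answers. The proof rests on a screening property that holds in every graph, however the data are placed.

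**Categories and Subject Descriptors:** I.2.6 [Learning]: Parameter Learning

**Keywords:** Social Prior, Gaussian Markov Random Field, Effective Resistance

## 1. INTRODUCTION

When most features are rarely active, they must learn from one another. Suppose, for example, that each user of a website has a weight, and that friends tend to have similar weights. Chakrabarti and Herbrich [3] express this by a *social prior*, whose basic form puts a Gaussian factor on the difference across each friendship. They want weight distributions, not point estimates, because skewed data leave some weights far less certain than others.

The difficulty is keeping those distributions current. A Kalman update takes $O(n^2)$ time on $n$ users, and a fresh Laplacian solve takes time roughly proportional to the size of the network. The algorithm of [3] instead passes messages only between the active user and her friends. This is cheap, but has no accuracy guarantee. Even converged message passing generally gives the wrong variances on a graph with loops [19].

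We show that the posterior marginals themselves can be tracked, on every graph, in time nearly linear in the length of the input. We make four contributions.

(1) We construct $O(\log n)$ levels in any graph so that, between consecutive levels, each vertex reaches few landmarks and is reached by few.

(2) We prove a screening property. Given the higher levels, a weight can be predicted almost optimally from the data in a fixed territory, and each user lies in only polylogarithmically many territories.

(3) We show that each territory needs only polylogarithmically many recomputations over the whole stream, and that these can be scheduled cheaply.

(4) We combine the stored solutions into means and variances whose errors are small relative to the *current posterior* uncertainty, however far that has fallen below the prior uncertainty.

Section 2 reviews earlier work, and Section 3 identifies the guarantee that one can hope for. Section 4 states and proves the main theorem. Section 5 gives consequences, and Section 6 concludes.

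## 2. RELATED WORK

Three lines of work are relevant.

**Learning on graphs.** Fast online predictors replace the graph by a random spanning tree [2], or approximate kernel columns by local pushes [20]. They bound mistakes or regret, and do not recover the posterior. Random walks describe Gaussian posteriors exactly [10], and random forests estimate posterior means for a fixed data set [12]. In spatial statistics, Vecchia's approximation [18] conditions each variable on a few earlier ones. The screening theorems that justify it rely on Euclidean geometry and elliptic regularity [13].

**Dynamic electrical networks.** A posterior variance is an effective resistance to ground, and an observation inserts a link to ground. Known structures for $(1+\varepsilon)$-approximate resistance queries on general graphs take polynomial time per operation [5], for example $n^{2/3+o(1)}$ for constant $\varepsilon$ [4]. The bound of [6] for planar graphs is about $\sqrt n$. These structures allow more general updates than ours. Almost linear total time is known under insertions for *one fixed pair* of vertices [1]. We know of no earlier algorithm with subpolynomial amortized time for variance queries at arbitrary vertices, or for means at our accuracy.

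**Borrowed techniques.** Random terminals for random walks are used in [5], and precomputed exit distributions in [9, 14]. Lemma 1 adapts the landmark resampling of Thorup and Zwick [17] from shortest paths to random walks. Lemma 2 is a variant of the sampler of Jayaram and Woodruff [8]. Lemma 4 builds on the matrix chain of Peng and Spielman [11].

## 3. EXPLORATORY ANALYSIS

Let $V$ be a set of $n$ users, and add a ground vertex $o$ with $w_o=0$. Links have precisions $c_{xy}=c_{yx}\ge0$, where $c_{xo}$ is the precision of the stand-alone prior on $w_x$. We assume that the graph on $V\cup\{o\}$ is connected and has $m$ links. The prior is

$$w\sim\mathcal N(0,Q^{-1}),\qquad w^\top Qw=\sum_{\{x,y\}}c_{xy}(w_x-w_y)^2 .$$

Observation $t$ consists of a user $x_t$, a precision $\nu_t$, and a label $y_t=w_{x_t}+\mathcal N(0,1/\nu_t)$, with independent noise. Let $N_x$ and $b_x$ be the sums of $\nu_t$ and $\nu_ty_t$ over the observations so far at $x$, and let $N=\mathrm{diag}(N_x)$. A query at $v$ asks for

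$$\mu(v)=\big[(Q+N)^{-1}b\big]_v,\qquad \sigma^2(v)=(Q+N)^{-1}_{vv}.$$

Short-range propagation cannot approximate these. Take a path of $n$ unit links grounded at one end, and observe the other end once with unit precision. The mean at the midpoint typically moves by order $\sqrt n$, which is also the order of its posterior standard deviation.

Nor should we expect accurate means for arbitrary labels. The OMv conjecture [7] says that multiplying a $k\times k$ Boolean matrix $M$ by $k$ vectors, presented online, requires time $k^{3-o(1)}$. The following reduction is in the style of [6].

**PROPOSITION 1.** *Under the OMv conjecture, no algorithm with nearly linear total time reports $\mu(v)\pm\sigma(v)$ for all polynomially bounded label sequences.*

PROOF. Let $\mathcal L$ be the Laplacian of the bipartite graph of $M$. Put $Q=I+c\mathcal L$, with $c=1/(16k^2)$, and $B=8/c$. When a vector $u\in\{0,1\}^k$ arrives, give every column vertex one unit-precision observation. Choose the labels so that $D^{-1}b=Bu$, where $D=I+N$ and $u$ is extended by zero.

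Then $\mu=Bu-cD^{-1}\mathcal L\mu$ and $0\le\mu\le B$. Substitute the identity into itself and use $\|D^{-1}\mathcal L\|_\infty\le2k$. This gives $|\mu(i)-8(Mu)_i|\le2$ at each row vertex $i$. Since $\sigma\le1$, the $k$ row queries reveal which entries of $Mu$ vanish. There are $O(k^2)$ links and operations in all. □

We therefore ask for accuracy when the labels come from the model.

## 4. PROPOSED METHOD

Let $T$ count observations and queries. Let $U\ge n+T$ be a known bound such that all nonzero $c_{xy}$ and $\nu_t$ lie in $[1/U,U]$. We count arithmetic operations, and $\tilde O$ hides powers of $\log U$. "With high probability" means probability at least $1-U^{-c}$, for any desired constant $c$.

The sequence of users, precisions and queries is arbitrary and is revealed online. We assume that it is independent of $w$, of the noise, and of the algorithm's coins.

**THEOREM 1.** *For every graph and $\varepsilon\in(0,1/2]$, there is an online algorithm with total time $\tilde O(m\varepsilon^{-8}+T\varepsilon^{-2})$, including preprocessing, such that with high probability every answer satisfies*

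$$|\hat\mu(v)-\mu(v)|\le\varepsilon\,\sigma(v),\qquad |\hat\sigma^2(v)-\sigma^2(v)|\le\varepsilon\,\sigma^2(v).$$

*Each query takes time $\tilde O(\varepsilon^{-2})$. The variance guarantee holds for arbitrary labels.*

**Random walks.** Consider the walk that jumps from $x$ to $y$ at rate $c_{xy}$ and stops at $o$. For a set $Y\ni o$, let $G^Y(x,y)$ be the expected time that the walk from $x$ spends at $y$ before hitting $Y$. This is the inverse of $Q$ restricted to $V\setminus Y$, extended by zero. It is also the prior covariance of $w$ given $w_Y$. The corresponding conditional mean of $w_x$ is the expected weight at the vertex where the walk enters $Y$.

Write $z\prec Y$ for the event that the walk visits $z$ strictly before $Y$. For $z\notin Y$,

$$P_x(z\prec Y)=G^Y(x,z)/G^Y(z,z).\tag{1}$$

If the walk is also killed at rate $N_x$ while at $x$, its expected occupation times are $(Q+N)^{-1}$.

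**Solvers.** An SDDM matrix is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries. SDDM systems can be solved in nearly linear time, with logarithmic dependence on the precision [16]. All the effective resistances $G^Y(x,x)$, for a given $Y$, can be estimated within a factor 2 in nearly linear time [15]. We treat solves as exact until Section 4.6.

### 4.1 A balanced hierarchy

**LEMMA 1.** *In time $\tilde O(m)$ we can find sets $V\cup\{o\}=V_0\supseteq\dots\supseteq V_L=\{o\}$, with $L=O(\log n)$, that have the following property with high probability. For $F_i=V_i\setminus V_{i+1}$, some $K=O(\log U)$, and all $i$ and $x$,*

$$\sum_{z\in F_i}P_x(z\prec V_{i+1})\le K,\qquad \sum_{z\in F_i}P_z(x\prec V_{i+1})\le K.\tag{2}$$

PROOF. Suppose we draw $s$ independent uniform samples from a set $B$. The $j$th distinct vertex of $B$ on a walk is visited strictly before the sample only if none of the first $j$ was drawn. So the expected number of vertices of $B$ visited before the sample is at most

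$$\sum_{j=1}^{|B|}(1-j/|B|)^s\le|B|/s.\tag{3}$$

Let $J=\Theta(\log U)$, $K=64J$ and $Z_0=V$. If $|Z_i|\le K$, put $Z_{i+1}=\emptyset$ and stop. Otherwise let $s=\lfloor|Z_i|/(4J)\rfloor\ge|Z_i|/(8J)$. Start with $Y=\{o\}$ and $B=V$, and repeat these steps $J$ times:

1. Add to $Y$ $s$ samples from $Z_i$ and, if $B\neq\emptyset$, $s$ samples from $B$.
2. Estimate every load $\lambda(x)=\sum_{z\in Z_i}P_z(x\prec Y)$ within a factor 2. By (1), this takes one solve and the resistance estimates.
3. Remove from $B$ the vertices whose estimate is at most $32J$.

Set $Z_{i+1}=Y\setminus\{o\}$, so that $|Z_{i+1}|\le|Z_i|/2$.

Enlarging $Y$ only decreases the probabilities involved. For fixed $x$, by (3) and Markov's inequality, each round independently ensures $\sum_{z\in Z_i}P_x(z\prec Y)\le16J$ with probability at least $1/2$. With high probability, some round does so for every $x$.

Also by (3), the expected total load of $B$ after step 1 is at most $8J|B|$. A vertex that stays in $B$ has load above $16J$, so the expected size of $B$ halves in each round. With high probability $B$ ends empty, and then every load is at most $64J$.

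At the last level both sums are at most $|Z_i|\le K$. Finally put $V_i=\{o\}\cup\bigcup_{j\ge i}Z_j$. Then $F_i\subseteq Z_i$ and $V_{i+1}\supseteq Z_{i+1}$, which gives (2). □

For $z\in F_i$, write $Y_z=V_{i+1}$. Fix

$$\Gamma=KL+1,\qquad \delta=\frac{\varepsilon}{C\sqrt{\log U}},\qquad \eta=(\delta/\Gamma)^2,$$

where $C$ is a sufficiently large constant.

### 4.2 Territories and screening

We need samples from hitting distributions, but simulating the walks may be slow. The next lemma obtains the samples from linear solves.

**LEMMA 2.** *Let $P$ be a nonnegative matrix with at most $n+1$ rows and columns. Using $O(\log^3U)$ products of $P$ with vectors, and $\tilde O(n)$ further time, we can draw an index for every nonzero row. Each index has law proportional to its row, up to total variation $U^{-c}$. Different rows need not be independent.*

PROOF. In one trial, give each column a unit-rate Poisson process on $[0,H]$, where $H=\Theta(\log U)$. Give each point $\Theta(\log U)$ fair random bits. Fix a row $p$. All the tests below are invariant under scaling, so assume that $p$ sums to one.

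Assign mass $p_z/t$ to a point $t$ of column $z$. One matrix product gives, for all rows, the total mass of any chosen set of points. Draw a threshold uniformly from $[0.9,0.95]$. The row *accepts* if, for each random bit, one of its two values carries more than that fraction of the mass. It then reads off a column index by a mass-weighted majority vote on each binary digit of the index.

If no point holds more than $0.6$ of the mass, Chebyshev's inequality shows that each random bit passes with probability at most $0.6/0.64$. So, with high probability, acceptance implies that one point dominates. The output is then the column of the point with the least rescaled time $t/p_z$.

The rescaled times in $[0,H]$ form a unit-rate Poisson process, which is nonempty with high probability. Their columns are independent draws from $p$. These columns are independent of the rescaled times, the bits and all later points, and hence of acceptance. The output therefore has the required law.

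Points with rescaled time above 1 have expected total mass $\sum_zp_z\log(H/p_z)\le\ell:=\log(H(n+1))$. Their mass is thus at most $2\ell$ with probability at least $1/2$. Independently, with probability $1/(40e\ell)$, the interval $[0,1]$ contains exactly one point and that point lies below $1/(40\ell)$. These two events force acceptance. It suffices to take the first accepted trial among $O(\log^2U)$. □

We use Lemma 2 twice. In both cases a matrix product is one solve.

**Hitting tables.** A table stores, for each $i$ and $x$, a sample of the vertex where the walk from $x$ enters $V_{i+1}$. We use independent randomness for different levels, and build $\tilde O(\varepsilon^{-2})$ independent tables.

**Territories.** By (1) and the resistance estimates, we can multiply by a matrix whose entries are within a factor 2 of $P_x(z\prec V_{i+1})$, for $z\in F_i$. Draw $O(K\log U/\eta)$ samples from each row whose sum is at least $\eta/4$. Put $x$ in the *territory* $S_z$ if $z$ is drawn for $x$. By (2), with high probability,

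$$z\in S_z\subseteq V\setminus Y_z,\qquad P_x(z\prec Y_z)\le\eta\quad\text{for all }x\notin S_z.\tag{4}$$

Each user lies in $\tilde O(1/\eta)$ territories. Hence $\sum_z\mathrm{vol}(S_z)=\tilde O(m/\eta)$, where $\mathrm{vol}$ counts incident links.

Let $N^z$ and $b^z$ describe the data in $S_z$ when $z$ was last *refreshed*. Let $g_z=(Q_{S_z}+N^z)^{-1}$, extended by zero, where $Q_{S_z}$ is the principal submatrix. A refresh makes one solve and stores the row $g_z(z,\cdot)$, together with

$$\gamma_z=g_z(z,z),\qquad \kappa_z=\sum_xg_z(z,x)N^z_x,\qquad \bar y_z=\frac1{\kappa_z}\sum_xg_z(z,x)b^z_x,$$

$$\pi_z(x)=\sum_{u\in S_z}g_z(z,u)c_{ux}\qquad(x\notin S_z).$$

We set $\bar y_z=0$ if $\kappa_z=0$. A walk from $z$ with killing rates $N^z$ dies before leaving $S_z$ with probability $\kappa_z$, and exits at $x$ with probability $\pi_z(x)$. The number $\bar y_z$ is the expected label of the observation that kills it.

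The next lemma is the screening property. It holds for every placement of the data, and its error bound shrinks as the data accumulate.

**LEMMA 3.** *Every entry of $G^{Y_z}\pi_z$ is at most $2\eta\gamma_z$.*

PROOF. Write $G=G^{Y_z}$, and let $g^0,\pi^0$ be $g_z,\pi_z$ in the absence of data. Decompose at the exit from $S_z$, first for the walk from $z$ and then for the walk from $x$. By (1) and (4),

$$(G\pi^0)(x)=G(z,x)-g^0(z,x)=\mathbb E_x\,G(\text{exit point},z)\le\eta\,G(z,z).$$

In particular $g^0(z,z)\ge(1-\eta)G(z,z)$.

The ratio $g_z(z,u)/\gamma_z$ is the probability of reaching $z$ from $u$ alive and within $S_z$. Killing only decreases it. Hence $\pi_z\le\gamma_z\pi^0/g^0(z,z)$, and $G\pi_z\le\eta\gamma_z/(1-\eta)$. □

### 4.3 Deciding when to refresh

We want to refresh $z$ only when new data would noticeably reduce $\gamma_z$. Counting observations does not detect this, since many of them may be redundant. We monitor their joint capacity instead. For an SDDM matrix $M$ and a vector $\nu\ge0$, define

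$$\mathrm{cap}_M(\nu)=\min_f\Big\{f^\top Mf+\sum_x\nu_x(1-f_x)^2\Big\}.$$

We use the following result of Peng and Spielman [11]. Write $X\approx_aX'$ for $e^{-a}X\preceq X'\preceq e^aX$. Suppose $M$ has $m'$ nonzero entries and condition number $U^{O(1)}$. In time $\tilde O(m')$, with high probability, one can construct SDDM matrices $M_j=D_j-A_j$ for $0\le j\le k=O(\log U)$. Here $M_0=M$, $D_0$ is the diagonal of $M$, each $D_j$ is positive diagonal, each $A_j$ is entrywise nonnegative, and

$$M_{j+1}\approx_{a_j}D_j-A_jD_j^{-1}A_j,\qquad D_{j+1}\approx_{a_j}D_j,\qquad M_k\approx_{a_k}D_k,\qquad \sum_ja_j=O(1).$$

**LEMMA 4.** *Let $t$ and the eigenvalues of $M$ lie between $U^{-O(1)}$ and $U^{O(1)}$. As the entries of $\nu$ increase from zero, we can run an alarm such that, with high probability, $\mathrm{cap}_M(\nu)\le t$ until it rings and $\mathrm{cap}_M(\nu)\ge t/O(\log^2U)$ when it rings. The total time is $\tilde O(m')$, plus $O(1)$ per increase.*

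PROOF. Put $C_j=2^{-j}D_j$. Put $W_j=(I+D_j^{-1}A_j)/2$ for $j<k$, and $W_k=0$. Each $W_j$ is substochastic. Let $\Pi_j=W_0\cdots W_{j-1}$. The identities

$$(D-A)^{-1}=\tfrac12D^{-1}+2W(D-AD^{-1}A)^{-1}W^\top,$$

$$2(D-A)-(D-AD^{-1}A)=(D-A)D^{-1}(D-A)\succeq0$$

give, by induction along the chain,

$$\sum_j\Pi_jC_j^{-1}\Pi_j^\top\preceq O(1)M^{-1},\qquad 2^{-j}M_j\preceq O(1)M.\tag{5}$$

Form a layered network, and pour $\nu_x$ units of flow into node $(0,x)$. Node $(j,x)$ discards any inflow above $C_j(x)$, and is called *full* if its inflow reaches that amount. Of the flow it keeps, it sends a fraction $W_j(x,y)$ to each $(j+1,y)$ and *delivers* the rest. Let $\mathcal F$ be the total delivered. We claim that

$$\mathrm{cap}_M(\nu)\le O(\mathcal F),\qquad \mathcal F\le O\big((k+2)^2\big)\,\mathrm{cap}_M(\nu).\tag{6}$$

For the first bound, let $f_j(x)$ be the probability that the chain with transitions $W$, started at $(j,x)$, meets a full node, counting the start. Then $f_j=\alpha_j+W_jf_{j+1}$. Here $\alpha_j(x)$ is zero unless $(j,x)$ is full, in which case it is the probability of meeting no later full node.

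Thus $f_0=\sum_j\Pi_j\alpha_j$, and (5) gives $f_0^\top Mf_0=O(\sum_j\alpha_j^\top C_j\alpha_j)$. Classifying the delivered flow by its last full node gives

$$\mathcal F=\sum_x\nu_x(1-f_0(x))+\sum_{j,x}C_j(x)\alpha_j(x).$$

All the probabilities lie in $[0,1]$, so the test function $f_0$ proves the first bound.

For the second, decompose the delivered flow into paths $x_0,x_1,\dots$. For any $f$, the sequence $1,f(x_0),f(x_1),\dots,0$ has at most $k+2$ increments, so their squares sum to at least $1/(k+2)$. Sum this over the paths, weighted by their flow.

The inputs contribute at most $\sum_x\nu_x(1-f_x)^2$. Each node emits at most $C_j(x)$, so layer $j<k$ contributes at most $2^{-j}f^\top M_jf$, and layer $k$ at most $2^{-k}f^\top D_kf$. By (5), each of these is $O(f^\top Mf)$. This proves (6).

We maintain the flow lazily. Each node computes its outflow from the published outflows of its predecessors. It republishes when the result exceeds $1+1/(k+1)$ times its published value, plus $\tau$. By induction on the layers, the published delivery $\hat{\mathcal F}$ satisfies

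$$\hat{\mathcal F}\le\mathcal F\le e\big(\hat{\mathcal F}+\tau\cdot\#\text{nodes}\big).$$

For a small constant $c_0$, take $\tau\cdot\#\text{nodes}=c_0t$ and ring when $\hat{\mathcal F}\ge c_0t$. By (6), this alarm is correct. Each node republishes $O(\log^2U)$ times, each time at a cost proportional to its out-degree. □

Let $g'_z$ be defined like $g_z$, but with the *current* data in $S_z$.

**LEMMA 5.** *Without looking at labels, and in total time $\tilde O(m\eta^{-4}+T\eta^{-1})$, we can schedule and perform refreshes so that, with high probability, $g'_z(z,z)\ge(1-\eta)\gamma_z$ for all $z$ at all times.*

PROOF. Fix $z$ just after a refresh. Put $M=Q_{S_z}+N^z$, $d=1/\gamma_z$, $h=g_z(z,\cdot)/\gamma_z$ and $\theta=\eta/4$. Then $0\le h\le1$, $h^\top Mh=d$, and $h^\top Mf=0$ whenever $f_z=0$.

Take a set $O$ with $\{h>\theta\}\subseteq O\subseteq\{h>\theta/2\}$. Let $\nu$ be the precisions received since the refresh, and define

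$$\mathcal C=\min_{f_z=0}\Big\{f^\top Mf+\sum_{x\in O}\nu_x(1-f_x)^2\Big\},$$

$$d'=\frac1{g'_z(z,z)}=\min_{\varphi_z=1}\Big\{\varphi^\top M\varphi+\sum_x\nu_x\varphi_x^2\Big\}.$$

We claim that

$$d+\theta^2\mathcal C/4\;\le\; d'\;\le\;(d+\mathcal C)/(1-\theta)^2.\tag{7}$$

Since $M$ is SDDM, applying a 1-Lipschitz map that fixes zero to every coordinate cannot increase its quadratic form.

For the lower bound, write $\varphi=h-f$, so that $\varphi^\top M\varphi=d+f^\top Mf$. Clip $f$ to $[0,\theta/2]$, obtaining $\bar f$. On $O$ we have $(\theta/2-\bar f)^2\le(h-f)^2$. Using $2\bar f/\theta$ as a test function for $\mathcal C$ gives the bound.

For the upper bound, take the minimizer $f$ for $\mathcal C$, which has values in $[0,1]$. Use $\varphi=(h-f-\theta)_+/(1-\theta)$. This function vanishes outside $O$ and is at most $(1-f)/(1-\theta)$. It also satisfies $(1-\theta)^2\varphi^\top M\varphi\le d+f^\top Mf$.

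Now $\mathcal C$ is $\nu_z$ plus a capacity for the matrix $M$ with row and column $z$ deleted. Monitor that capacity by Lemma 4 with $t=\theta d$. Refresh when the alarm rings or $\nu_z>\theta d$.

Until then $\mathcal C\le2\theta d$, so (7) gives $1/d'\ge(1-4\theta)/d$, as required. At a refresh, (7) shows that $d$ grows by a factor of at least $1+\Omega(\eta^3/\log^2U)$. Since $d$ stays between $U^{-O(1)}$ and $U^{O(1)}$, there are $\tilde O(\eta^{-3})$ refreshes of $z$. Each costs $\tilde O(\mathrm{vol}(S_z))$, including its new alarm. Each observation is sent to $\tilde O(1/\eta)$ territories. □

### 4.4 Answering a query

One *trial* for a query at $v$ uses one hitting table. Start with $z=v$ and $\chi=0$, and repeat:

1. If $z=o$, return $(\xi,\chi)=(0,\chi)$.
2. Add $g_z(z,v)$ to $\chi$.
3. With probability $\kappa_z$, return $(\xi,\chi)=(\bar y_z,\chi)$.
4. Otherwise draw $x$ with probability proportional to $\pi_z(x)$. Replace $z$ by the table's sample of where the walk from $x$ enters $Y_z$.

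The level rises in each pass, so there are at most $L+1$ passes. A *batch* averages $R=\lceil4(L+2)\Gamma/\delta^2\rceil$ trials. We report the medians $\hat\mu(v)$ and $\hat\sigma^2(v)$ of the two coordinates over $\Theta(\log U)$ batches. All trials for one query use different tables.

A trial samples the outline of the following *phased walk*. A phase that starts at $z$ lasts until the walk enters $Y_z$, where the next phase starts. During the phase the walk is killed at rates $N^z$ until it first leaves $S_z$, and is not killed afterward. A trial reads only one table entry per level, so dependence within a level is harmless.

INTUITION. The phased walk overlooks data that are recent or lie outside the current territory. It can therefore survive into phases whose variance $\gamma_z$ is far above $\sigma^2(v)$. We bound the total effect of such phases by the time that the walk spends at $v$. We then show that this time is close to $\sigma^2(v)$.

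### 4.5 Analysis of the query

Fix a query and abbreviate $\mu=\mu(v)$ and $\sigma=\sigma(v)$. Condition on successful choices of the hierarchy, territories and refresh times. These are independent of the weights and labels, and the conditioning does not affect the tables' own randomness.

Let $p_z$ be the probability that the phased walk starts a phase at $z$, and let $p_o$ be the probability that it reaches $o$. Sums over $z$ range over $V$ unless stated otherwise. We have $\sum_zp_z\le L$. The expected time spent at $v$ is

$$\Lambda=\sum_zp_z\big[g_z(z,v)+(G^{Y_z}\pi_z)(v)\big].\tag{8}$$

The killing rates never exceed $N$, so $\Lambda\ge\sigma^2$. Below, variances and norms of random variables refer to the joint law of weights and labels.

**LEMMA 6.** *We have*

$$\sum_zp_z\gamma_z\le\Gamma\Lambda,\qquad \sum_zp_z\,g_z(v,v)\le\Gamma\Lambda,\qquad \sum_{z\in V\cup\{o\}}p_z\operatorname{Var}(w_v-w_z)\le(L+1)\Gamma\Lambda.$$

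PROOF. For a user $z$ at a higher level than $v$, define

$$\omega_z=\sum_xc_{vx}P_x(z\prec Y_z\cup\{v\}),\qquad r_z=G^{Y_z\cup\{v\}}(z,z).$$

The rate $\omega_z$ is the conductance between $v$ and $z$ after eliminating all vertices outside $Y_z\cup\{v,z\}$. It is therefore unchanged if $v$ and $z$ exchange roles. Counting departures from $v$, and then from $z$, gives

$$\omega_z\,G^{Y_z\cup\{z\}}(v,v)=P_v(z\prec Y_z),\qquad \omega_zr_z=P_z(v\prec Y_z).\tag{9}$$

Similarly, let $\omega_o$ be the rate of departures from $v$ that reach $o$ before returning, and let $r_o=Q^{-1}_{vv}$. Then $\omega_or_o=1$.

Continue the underlying path after the phased walk is killed. Let $E_z$ be the event that the walk leaves $v$ alive at some time, and its path then reaches $z$ before $Y_z\cup\{v\}$. Define $E_o$ in the same way, with $o$ reached before $v$. Such departures occur at rate $\omega_z$ during the time spent alive at $v$. Hence

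$$p_z\le P(E_z)\le\Lambda\omega_z.\tag{10}$$

Splitting occupation times at the first visit to the other vertex gives

$$\gamma_z\le r_z+g_z(z,v),\qquad g_z(v,v)\le G^{Y_z\cup\{z\}}(v,v)+g_z(z,v).$$

For $z=v$, both left sides equal $g_z(z,v)$. Multiply by $p_z$ and sum. By (2), (9) and (10), the first terms contribute at most $KL\Lambda$. By (8), the second terms contribute at most $\Lambda$. This proves the first two bounds.

For the third, condition on $w_v$ to obtain

$$\operatorname{Var}(w_v-w_z)=G^{\{v,o\}}(z,z)+P_z(o\text{ before }v)^2\,r_o.$$

Divide the unkilled walk from $z$ into phases, stopping it at $v$. Let $q_{za}$ be the probability that it starts a phase at $a$, and let $q_{zo}$ be the probability that it reaches $o$. A phase started at $a$ spends expected time $G^{Y_a\cup\{v\}}(a,z)\le r_a$ at $z$. Thus

$$\operatorname{Var}(w_v-w_z)\le\sum_aq_{za}r_a,$$

where $a$ ranges over $o$ and the users above the level of $v$.

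Fix a level $F_i$ above that of $v$. By the strong Markov property, $\sum_{z\in F_i}p_zq_{za}$ is the probability that a phase starts alive in $F_i$ and the path then starts a phase at $a$ without revisiting $v$. This event implies $E_a$. Therefore

$$\sum_{z\in F_i}p_z\operatorname{Var}(w_v-w_z)\le\Lambda\sum_a\omega_ar_a\le\Gamma\Lambda.$$

Sum over the levels, and add $p_or_o\le\Lambda$. □

The expected value of $\xi$ given the labels is $\tilde\mu=\sum_zp_z\kappa_z\bar y_z$. Also put $\Lambda'=\sum_zp_z\,g'_z(z,v)$.

**LEMMA 7.** *We have*

$$\Lambda\le2\sigma^2,\qquad \|\tilde\mu-\mu\|_2\le5\delta\sigma,\qquad 0\le\Lambda-\Lambda'\le4\delta\sigma^2,\qquad |\Lambda'-\sigma^2|\le6\delta\sigma^2.$$

PROOF. Let $e_z$ be $w_z$ minus its conditional mean given all current labels and all weights outside $S_z$. Then $e_z$ is independent of the labels, and $\operatorname{Cov}(e_z,w_v)=g'_z(z,v)$.

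If we use only the labels stored at the last refresh, that conditional mean becomes $\kappa_z\bar y_z+\sum_x\pi_z(x)w_x$. The two conditional means are nested projections. Their difference therefore has variance $\gamma_z-g'_z(z,z)\le\eta\gamma_z$, by Lemma 5.

Next replace each $w_x$ in this expression by its prior conditional mean given $w_{Y_z}$. The change has variance $\pi_z^\top G^{Y_z}\pi_z\le2\eta\gamma_z$, by Lemma 3. Consequently

$$w_z=\kappa_z\bar y_z+\sum_aP(z,a)w_a+e_z+\rho_z,\qquad \|\rho_z\|_2\le3\sqrt{\eta\gamma_z},$$

where $P(z,a)$ is the probability that a phase at $z$ is followed by one at $a$. Substituting repeatedly, starting from $v$, gives

$$w_v=\tilde\mu+\sum_zp_ze_z+\rho,\qquad \rho=\sum_zp_z\rho_z.\tag{11}$$

By the triangle inequality, Cauchy–Schwarz and Lemma 6,

$$\|\rho\|_2\le3\sqrt{\eta L\Gamma\Lambda}\le3\delta\sqrt\Lambda.$$

Condition (11) on the labels, and separately take its covariance with $w_v-\mu$. Since $\sigma^2\le\Lambda$, we obtain

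$$\|\mu-\tilde\mu\|_2\le3\delta\sqrt\Lambda,\qquad |\sigma^2-\Lambda'|\le\sigma\|\rho\|_2\le3\delta\Lambda.\tag{12}$$

The matrix $g_z-g'_z$ is both entrywise nonnegative and positive semidefinite. Hence

$$0\le g_z(z,v)-g'_z(z,v)\le\sqrt{\eta\gamma_z\,g_z(v,v)}.$$

Insert this and Lemma 3 into (8). Cauchy–Schwarz and Lemma 6 give

$$0\le\Lambda-\Lambda'\le(\sqrt\eta+2\eta)\Gamma\Lambda\le2\delta\Lambda.\tag{13}$$

Together, (12) and (13) imply $\Lambda\le\sigma^2+5\delta\Lambda$. Since $\delta\le1/10$, we have $\Lambda\le2\sigma^2$. The other claims follow from (12) and (13). □

It remains to bound the sampling error.

**LEMMA 8.** *The batch averages satisfy $\mathbb E(\bar\xi-\mu)^2\le26\delta^2\sigma^2$ and $\mathbb E|\bar\chi-\sigma^2|\le11\delta\sigma^2$.*

PROOF. We first show that

$$\kappa_z\operatorname{Var}(w_z-\bar y_z)\le\gamma_z.\tag{14}$$

Represent each stored observation $t$ by a leaf, joined to $x_t$ with conductance $\nu_t$. The weights and labels together form the Gaussian field of this enlarged network.

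The potential $g_z(z,\cdot)$, set to zero on the leaves and outside $S_z$, drives a unit current from $z$. Decompose this current into paths of decreasing potential, and keep those that end at leaves. They carry total flow $\kappa_z$. On each link, the retained flow divided by the conductance is at most the potential drop. The retained flow therefore has energy at most $\kappa_z\gamma_z$.

The divergence of this flow, paired with the field, is $\kappa_z(w_z-\bar y_z)$. By Thomson's principle, the variance of this pairing is at most the energy. This proves (14).

A trial ends at a user $z$ with probability $p_z\kappa_z$, independently of the weights and labels. By (14) and Lemmas 6 and 7,

$$\mathbb E(\xi-w_v)^2\le2(L+1)\Gamma\Lambda+2\Gamma\Lambda\le4(L+2)\Gamma\sigma^2.$$

Given the weights and labels, the trials are independent with mean $\tilde\mu$. Hence $\mathbb E(\bar\xi-\tilde\mu)^2\le\delta^2\sigma^2$. This error is uncorrelated with $\tilde\mu-\mu$, so Lemma 7 gives the first claim.

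For the second, define $\chi'$ like $\chi$, with $g'_z$ in place of $g_z$. Since $g'_z(z,v)\le g'_z(v,v)\le\sigma^2$, we have $0\le\chi'\le L\sigma^2$. Its mean is $\Lambda'\le2\sigma^2$, so

$$\mathbb E|\bar\chi'-\Lambda'|\le\sigma^2\sqrt{2L/R}\le\delta\sigma^2.$$

Moreover $\chi\ge\chi'$ and $\mathbb E(\chi-\chi')\le\Lambda-\Lambda'$. Adding the bounds of Lemma 7 completes the proof. □

PROOF OF THEOREM 1. Given a batch's coins, $\bar\xi-\mu$ is a linear function of the labels, and so is a centered Gaussian. By Lemma 8 and Markov's inequality, its variance is at most $104\delta^2\sigma^2$ with probability at least $3/4$. With high probability, more than half of the batches have this property. A Gaussian tail bound puts all of those within $O(\delta\sqrt{\log U})\,\sigma\le\varepsilon\sigma$ of $\mu$. The same then holds for the median.

Likewise, each batch has $|\bar\chi-\sigma^2|\le44\delta\sigma^2$ with probability at least $3/4$, so the median is accurate with high probability. Labels play no part in computing $\bar\chi$.

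The operation sequence is independent of the tables, so a union bound covers all queries. It also covers the failure probabilities and total variation errors of the earlier lemmas.

Since $1/\eta=\tilde O(\varepsilon^{-2})$, preprocessing takes time $\tilde O(m\varepsilon^{-2})$. By Lemma 5, updates take total time $\tilde O(m\varepsilon^{-8}+T\varepsilon^{-2})$. Each query makes $\tilde O(\varepsilon^{-2})$ trials, each of cost $\tilde O(1)$. □

### 4.6 Implementation details

We may assume $\varepsilon\ge1/U$, since otherwise exact Kalman updates meet the time bound. We run all randomized subroutines with failure probability $U^{-c}$, including those on small territories. We run all solves to precision $U^{-C'}$, for a large constant $C'$. Both choices cost only logarithmic factors.

This precision suffices. The thresholds defining loads, territories and alarms have constant-factor slack. The random threshold in Lemma 2 makes it polynomially unlikely that rounding changes a test, and the majority votes have a constant margin. The distributions $(\kappa_z,\pi_z)$ change by a polynomially small amount in total variation.

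The ratio $\bar y_z$ is accurate unless $\kappa_z<U^{-C'/2}$, and with high probability no such value is ever returned. The remaining output errors are negligible, because $\sigma\ge U^{-O(1)}$ and the labels are at most $U^{O(1)}$ in magnitude with high probability.

## 5. BROADER APPLICATIONS

### 5.1 Speed of learning

The purpose of a social prior is to predict well early in the stream. Let $\mathcal P_t=\mathcal N(\mu(x_t),\sigma^2(x_t)+1/\nu_t)$ be the exact predictive law of $y_t$. Let $\hat{\mathcal P}_t$ use our answers instead.

Under the model, the least possible expected log-loss regret against a predictor that knows $w$ is the mutual information

$$\mathcal I=\tfrac12\log\det(I+Q^{-1}N)=\tfrac12\sum_t\log\big(1+\nu_t\sigma^2(x_t)\big),$$

where each variance is taken just before observation $t$. The laws $\mathcal P_t$ attain it. Using $\hat{\mathcal P}_t$ adds $\mathrm{KL}(\mathcal P_t\|\hat{\mathcal P}_t)$ to the conditional expected loss in round $t$.

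**COROLLARY 1.** *With high probability, $\sum_t\mathrm{KL}(\mathcal P_t\|\hat{\mathcal P}_t)\le4\varepsilon^2\mathcal I$, simultaneously for every prefix of the stream.*

PROOF. Fix a round. Let $s$ and $(1+a)s$ be the two predictive variances, and put $u=\sigma^2/s$. Theorem 1 gives $|a|\le\varepsilon u\le1/2$. The divergence is

$$\frac12\left[\frac{(\hat\mu-\mu)^2}{(1+a)s}+\frac1{1+a}-1+\log(1+a)\right]\le\frac{\varepsilon^2u+a^2}{2(1+a)}\le2\varepsilon^2u.$$

Now use $u\le\log(1+\nu_t\sigma^2)$ and sum over the rounds. □

Thus the statistical cost of fast inference is an arbitrarily small fraction of the unavoidable regret.

### 5.2 Binned features, shadows and resistances

The theorem uses no property of the graph beyond nonnegative link precisions. It therefore covers the Gaussian priors on bins and tree leaves in [3], as well as spatial grids. It also covers the ShadowPrior of [3], by treating shadow variables as users who receive no observations.

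The variance guarantee has a purely electrical form.

**COROLLARY 2.** *Suppose links to a fixed ground vertex are inserted into a weighted graph by an oblivious adversary. Then $T$ insertions and $(1\pm\varepsilon)$-approximate queries for the effective resistance between ground and arbitrary vertices can be processed online, with high probability, in total time $\tilde O(m\varepsilon^{-8}+T\varepsilon^{-2})$.*

PROOF. A link of conductance $\nu$ from $x$ to ground acts as an observation of precision $\nu$ at $x$. The resistance from $v$ to ground is $\sigma^2(v)$. □

## 6. CONCLUSIONS

The posterior marginals of a Gaussian social prior can be tracked to any fixed relative accuracy in nearly linear total time, whatever the degrees, loops or skew of the data. Screening confines the computation to territories of small overlap. A capacity alarm limits how often they are solved, and a balanced hierarchy keeps the resulting errors proportional to the posterior uncertainty.

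The result is asymptotic. Update times are amortized, the exponents have not been optimized, and we report no experiments. We treat Gaussian observations with one active graph feature each. Probit observations, several jointly learned active features, and users chosen in response to earlier answers are not covered.
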